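# A Short Proof of Almost Sure Support Recovery in an Overdetermined Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the sparse estimator of Dai and Pelckmans (2014), which thresholds a Least Squares Estimate (LSE) and then refits the surviving entries. Their main theorem says that, with probability 1, the true support is selected for all sufficiently large sample sizes. We prove this theorem in two steps: (1) a single expectation shows that the LSE error, divided by the threshold, tends to zero almost surely; (2) the magnitude of each entry of the LSE, divided by the threshold, therefore tends to $0$ off the support and to $\infty$ on it. No tail probability is estimated. The same computation gives an explicit sample size and extends to heavy-tailed noise.

## 1 Problem settings

A fixed vector $\mathbf{x}^0\in\mathbb{R}^n$ with support $\mathcal{T}=\{i: x^0_i\neq 0\}$ is to be recovered from $N>n$ noisy linear equations

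$$\mathbf{y}=\mathbf{A}\mathbf{x}^0+\mathbf{v},\qquad \mathbf{v}\sim\mathcal{N}(0,cI_N). \tag{1}$$

The matrix $\mathbf{A}\in\mathbb{R}^{N\times n}$ is deterministic, and $n$ and $c>0$ stay fixed as $N$ grows. The noise vectors for different $N$ are defined on one probability space, with arbitrary dependence between them. The matrices for different $N$ need not share any rows. They only have to meet the following condition.

**Definition 1.** The matrices $\mathbf{A}$ are *rich from below* if there are $c_1>0$ and an integer $N_0\ge n$ such that

$$\mathbf{A}^T\mathbf{A}\succeq c_1^2N I_n\qquad\text{for all } N>N_0. \tag{2}$$

This is one half of the 'sufficiently rich' condition of Dai and Pelckmans (2014). The other half, an upper bound $c_2\sqrt N$ on the singular values, will not be needed.

An estimator which behaves as though $\mathcal{T}$ were known is said to have the ORACLE property, following Fan and Li (2001). Theorem 2 of Dai and Pelckmans (2014) is an almost sure version of this property. Its proof bounds the probability of missing an entry through the Gaussian density, and that of selecting a false one through the Gaussian tail. It then sums the bounds by means of a Gamma integral and applies the Borel–Cantelli lemma.

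Several other works are close. Pötscher and Schneider (2011) compute the selection probabilities of the thresholded LSE, and characterize the thresholds for which selection is consistent in probability. Shao and Deng (2012) bound the probability of wrong selection for thresholded ridge regression, under Gaussian and under moment assumptions. Zhao, Yin and Bai (2019) and Wang and Zhu (2024) identify the support almost surely in stochastic regression models. The latter authors do so by thresholding the LSE, and they also treat the number of observations required.

In those last two works the data accumulate along a single sequence, where martingale theory provides an almost sure rate for the LSE, see Lai and Wei (1982). Quoting such a rate would move the work elsewhere, and would not cover all the matrices allowed by Eq. (2).

**Remark 1.** The device used below is classical: random variables with summable $p$-th absolute moments tend to zero almost surely. Moment bounds are turned into pathwise rates in the same spirit in Kloeden and Neuenkirch (2007, Lemma 2.1). The contribution here is the observation that this device, applied to the ratio of error to threshold, replaces the whole probabilistic analysis.

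Section 2 recalls the estimator. Section 3 contains the complete proof and compares it with the arguments based on tail bounds. Section 4 gives two by-products, neither of which is needed for the proof. Throughout, $Z$ is a standard normal variable and $\dagger$ denotes the pseudo-inverse.

## 2 Algorithm Description

Fix $0<\epsilon<1$ and put $\lambda=\sqrt{2n/N^{1-\epsilon}}$, so that $\lambda\to0$. The estimator of Dai and Pelckmans is computed as follows.

- *LSE:* Set $\mathbf{x}^{ls}=\mathbf{A}^\dagger\mathbf{y}$.
- *LP:* Let $\mathbf{x}^{lp}$ minimize $\|\mathbf{x}\|_1$ subject to $\|\mathbf{x}-\mathbf{x}^{ls}\|_\infty\le\lambda$, and call its support $\mathcal{T}^{lp}(N)$.
- *RE-LSE:* Let $\mathbf{x}^{rels}(N)$ be the LSE which uses only the columns indexed by $\mathcal{T}^{lp}(N)$, with zeros in the other entries.

The ORACLE estimate $\mathbf{x}^{ls-or}(N)$ is the outcome of the last step when $\mathcal{T}$ is used in place of $\mathcal{T}^{lp}(N)$.

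The LP step minimizes each $|x_i|$ separately over the interval $[x^{ls}_i-\lambda,\,x^{ls}_i+\lambda]$. The minimizer is zero exactly when this interval contains zero. Hence

$$i\in\mathcal{T}^{lp}(N)\iff |x^{ls}_i|/\lambda>1. \tag{3}$$

## 3 Analysis of the algorithm

Eq. (3) suggests measuring the error in units of the threshold. For $N>N_0$, define

$$r_i(N)=\frac{x^{ls}_i-x^0_i}{\lambda},\qquad K=\sqrt{\frac{c}{2nc_1^2}}.$$

**Lemma 1.** *Under Eqs. (1) and (2), $r_i(N)\to0$ almost surely for each $i$.*

**Proof.** The error $\mathbf{x}^{ls}-\mathbf{x}^0=(\mathbf{A}^T\mathbf{A})^{-1}\mathbf{A}^T\mathbf{v}$ is a centered Gaussian vector with covariance $c(\mathbf{A}^T\mathbf{A})^{-1}\preceq \frac{c}{c_1^2N}I_n$. So $r_i(N)$ is centered Gaussian with standard deviation at most $KN^{-\epsilon/2}$. Taking $p=4/\epsilon$ and summing nonnegative terms,

$$\mathbb{E}\sum_{N>N_0}|r_i(N)|^p\;\le\;K^p\,\mathbb{E}|Z|^p\sum_{N>N_0}\frac1{N^2}\;<\;\infty. \tag{4}$$

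The series on the left is therefore finite almost surely, so its terms tend to zero. $\square$

This gives Theorem 2 of Dai and Pelckmans (2014), together with the ORACLE property, for every noise variance.

**Theorem 1.** *Assume Eqs. (1) and (2), and let $\lambda^2=2n/N^{1-\epsilon}$ with $0<\epsilon<1$. With probability 1, there is an $N'$ such that for all $N\ge N'$,*

$$\mathcal{T}^{lp}(N)=\mathcal{T},\qquad\text{and hence}\qquad \mathbf{x}^{rels}(N)=\mathbf{x}^{ls-or}(N).$$

**Proof.** By Lemma 1 and $\lambda\to0$, almost surely

$$\frac{|x^{ls}_i|}{\lambda}=\left|\frac{x^0_i}{\lambda}+r_i(N)\right|\longrightarrow\begin{cases}\infty,& i\in\mathcal{T},\\ 0,& i\notin\mathcal{T},\end{cases}$$

for each of the finitely many $i$. Now apply Eq. (3). $\square$

**Remark 2.** The original proof can also be shortened on its own terms, and the shortened version is the fairer comparison. The best one we know starts from the same variance bound. It uses $\mathbb{P}(|Z|>d)\le e^{-d^2/2}$ and a union bound to get

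$$\mathbb{P}\left(\|\mathbf{x}^{ls}-\mathbf{x}^0\|_\infty>\lambda\right)\le n\exp\left(-\frac{N^\epsilon}{2K^2}\right).$$

It then checks that a wrong support forces this event once $2\lambda<\min_{i\in\mathcal{T}}|x_i^0|$, shows that the bounds are summable, and applies the Borel–Cantelli lemma. Table 1 lists what each argument needs beyond the covariance of the LSE and Eq. (3).

*Table 1. Ingredients of the three proofs.*

| | Original | Shortened tail argument | This note |
|---|---|---|---|
| Facts about $Z$ | density and tail bounds | tail bound | one finite moment |
| Failure probability | union bound over two kinds of error | event inclusion and union bound | not estimated |
| Series | two, by integrals and the Gamma function | $\sum e^{-aN^\epsilon}$, by a further comparison | $\sum N^{-2}$ |
| Almost sure step | Borel–Cantelli | Borel–Cantelli | finite mean implies finite value |
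| Uses $c_2$ | yes | no | no |

Exchanging a sum and an expectation is also how the first Borel–Cantelli lemma is usually proved. The saving comes from doing this with the errors themselves rather than with indicators of failure, because their moments follow from scaling alone.

## 4 Illustrative Examples

Two analytical examples show what is gained by varying the exponent in Eq. (4).

### 4.1 Example 1: an explicit sample size

In their conclusion, Dai and Pelckmans ask for an explicit description of the number $N'$. This number is random, and its distribution is controlled by the remainder of the series in Eq. (4). Let $x_0=\min_{i\in\mathcal{T}}|x^0_i|$, with $x_0=\infty$ if $\mathcal{T}$ is empty.

**Proposition 1.** *In the setting of Theorem 1, let $k\ge2/\epsilon$ and $M\ge N_0$ be integers with $M^{1-\epsilon}\ge 8n/x_0^2$. Then*

$$\mathbb{P}\left(\mathcal{T}^{lp}(N)\ne\mathcal{T}\text{ for some }N>M\right)\le nM\left(\frac{kK^2}{M^\epsilon}\right)^{k}. \tag{5}$$

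Appendix A contains the proof. The right-hand side is at most $\delta>0$ as soon as $M^{k\epsilon-1}\ge n(kK^2)^k/\delta$.

For instance, take $n=8$, $x_0=1.5$, $c=1$ and $\epsilon=1/3$, as in Experiment 1 of Dai and Pelckmans. Suppose that the matrices satisfy Eq. (2) with $c_1=1/2$ and $N_0\le1000$, so that $K^2=1/4$. With $M=1000$ and $k=16$, the probability of ever selecting a wrong support after 1000 observations is at most $8000\cdot0.4^{16}<0.004$. The constants have not been optimized.

### 4.2 Example 2: heavy-tailed noise

Normality was used only to bound one moment, so it can be dropped.

**Proposition 2.** *Replace the Gaussian assumption by the following one: for each $N$, the entries of $\mathbf{v}$ are independent, have mean zero, and satisfy $\mathbb{E}|v_j|^p\le\mu$, where $\mu<\infty$ does not depend on $j$ or $N$. Then Theorem 1 remains true if $p>2/\epsilon$, and can fail if $p=2/\epsilon$.*

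Appendix B contains the proof. For this class of noise, the argument thus works for exactly those exponents for which the theorem is true. When the noise is a single i.i.d. sequence, the required convergence is already contained in the theorem of Thrum (1987) on weighted sums, which also covers $p=2/\epsilon$.

## 5 Conclusion

The almost sure ORACLE property of the Dai–Pelckmans estimator follows from one moment of the ratio between the LSE error and the threshold. The proof needs neither an upper bound on the singular values nor any relation between the data at different sample sizes. Like the original theorem, it concerns a fixed $\mathbf{x}^0$ and is not uniform over vectors with arbitrarily small nonzero entries, see Leeb and Pötscher (2008). The other question raised by Dai and Pelckmans, on the choice of a weighting matrix in the LP step, is not addressed here.

## A Proof of Proposition 1

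For $N>M$ and $i\in\mathcal{T}$ we have $|x_i^0|/\lambda>2$. By Eq. (3), the support is then correct whenever $|r_i(N)|\le1$ for all $i$. A wrong support at some $N>M$ therefore forces

$$S=\sum_{i=1}^n\sum_{N>M}r_i(N)^{2k}>1.$$

The inequality of arithmetic and geometric means gives $\mathbb{E}Z^{2k}=1\cdot3\cdots(2k-1)\le k^k$. Hence, by Markov's inequality,

$$\mathbb{P}(S>1)\le\mathbb{E}S\le n(kK^2)^k\sum_{N>M}N^{-k\epsilon}\le n(kK^2)^k\,\frac{M^{1-k\epsilon}}{k\epsilon-1}.$$

Since $k\epsilon-1\ge1$, Eq. (5) follows. $\square$

## B Proof of Proposition 2

Let $p>2/\epsilon$, so that $p>2$. By the inequality of Marcinkiewicz and Zygmund (1937), there is a constant $B_p$, depending only on $p$, such that

$$\mathbb{E}\Big|\sum_{j=1}^N\xi_j\Big|^p\le B_p\,\mathbb{E}\Big(\sum_{j=1}^N\xi_j^2\Big)^{p/2}$$

for all independent, mean zero variables $\xi_j$ with finite $p$-th moments. Apply it to $\xi_j=a_jv_j$, where $\mathbf{a}$ is the $i$-th row of $\mathbf{A}^\dagger$. For $N>N_0$, Eq. (2) gives $\|\mathbf{a}\|_2^2=[(\mathbf{A}^T\mathbf{A})^{-1}]_{ii}\le1/(c_1^2N)$. The triangle inequality in $L^{p/2}$ then yields

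$$\mathbb{E}|r_i(N)|^p\le B_p\,\mu\,\frac{\|\mathbf{a}\|_2^p}{\lambda^p}\le B_p\,\mu\,(2nc_1^2)^{-p/2}N^{-p\epsilon/2}.$$

This is summable in $N$, so $r_i(N)\to0$ almost surely as in Lemma 1. The proof of Theorem 1 is unchanged.

Now let $p=2/\epsilon$, and take any $\mathbf{x}^0$ with $x^0_n=0$. Let the last $n$ rows of $\mathbf{A}$ form $\sqrt N I_n$ and let the other rows vanish, so that $\mathbf{A}^T\mathbf{A}=NI_n$. Let $\mathbf{v}=(v_1,\dots,v_N)^T$, where $v_1,v_2,\dots$ are independent, and $v_j$ takes each of the values $\pm2\sqrt{nj^\epsilon}$ with probability $1/(2j)$ and is zero otherwise. Then $\mathbb{E}v_j=0$ and $\mathbb{E}|v_j|^p=(4n)^{1/\epsilon}$ for all $j$.

Here $x^{ls}_n=v_N/\sqrt N$, so $|x^{ls}_n|/\lambda=\sqrt2$ whenever $v_N\ne0$. These events are independent and have probabilities $1/N$. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur, and on each of them $n\in\mathcal{T}^{lp}(N)\setminus\mathcal{T}$. $\square$
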